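# THE SIGMOIDS OF LEAST CLASSIFICATION POWER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sontag showed that single-hidden-layer nets with $k$ sigmoidal processors shatter every set of $2k$ points, whichever sigmoid is used. We ask for which sigmoids nothing more is possible. With one input, the Vapnik-Chervonenkis dimension equals $2k$ for all $k$ if and only if the sigmoid is, up to affine changes, the distribution function of a uniform, a normal, or a Student $t$ law. No continuity, monotonicity or symmetry is assumed, and nets with at most four processors already decide the matter. For every other odd, monotone sigmoid of class $C^2$, the dimension is at least $20k/9-O(1)$.

## 1 Introduction

In [7], Sontag compared threshold and sigmoidal nets by counting the points that they can classify in all possible ways. On the line, $k$ thresholds handle $k+1$ points, while $k$ sigmoids handle at least $2k$. The second bound holds for every function that has distinct limits at $\pm\infty$ and a nonzero derivative somewhere. He showed that it is attained by the piecewise linear ramp, and that suitably complicated sigmoids give infinite capacity.

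The value $2k$ is therefore a floor under a very large class of activation functions, and it is natural to ask which of them lie on it. We answer this completely for the Vapnik-Chervonenkis (VC) dimension. They are the ramp, the error function, and one family, depending on a real parameter, that contains $\arctan x$ and $x/\sqrt{1+x^2}$. Every other sigmoid does strictly better.

That these examples lie on the floor follows from known zero counts. For Gaussian densities the count is due to Kalai, Moitra and Valiant [3]. For Student densities it is a recent theorem of Binyamini, Kiro, Logunov, Novikov and Zakharov [1], obtained in connection with Maxwell's problem on point charges. Our contribution is the converse, which as far as we know has not been considered before. It says in particular that, apart from the uniform density, those two theorems extend to no other probability density.

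The list has an intuitive explanation. Regard a processor as a function of its position and its width. In the three cases this function satisfies a second order partial differential equation, of wave, heat and Laplace type respectively, and the last two equations drive the proofs in [3] and [1]. We show that a bound on sign changes forces such an equation. Three nearly coincident processors produce the second derivative of the sigmoid, and a fourth, concentric with them, is varied from very wide to very narrow. An orientation is reversed along the way, so either an extra oscillation or an exact linear relation must occur.

Other characterizations through sign changes are classical. If only translates of a density are allowed, one is led to Schoenberg's Pólya frequency functions [6], an infinite-dimensional class that includes the logistic density. In scale-space theory, the Gaussian is singled out by asking that smoothing create no zero crossings [8]. Neither condition is the one studied here. Our tools include a theorem of Gantmacher and Krein [2] and the standard device of obtaining derivatives of the activation as limits of nets (see [4]).

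Definitions and statements come first, followed by some lemmas on sign changes. We then give the upper bounds and, in Section 6, the main argument. Two further sections treat large nets and worst-case sets, and the last one lists what remains open.

## 2 Nets and Dichotomies

We use the definitions of [7], with one input and no direct input to output connections.

**Definition 2.1** A *sigmoid* is a function $\theta:\mathbb R\to\mathbb R$ such that

(S1) its limits at $+\infty$ and $-\infty$ exist, are finite, and are different;

(S2) it has a nonzero derivative at some point.

A *$(k,\theta)$-net* is a function $f(x)=w_0+\sum_{i=1}^k w_i\,\theta(v_ix-\tau_i)$ with real coefficients. □

The sigmoids $\theta(x)$ and $a+b\,\theta(cx+d)$, $bc\ne0$, have the same nets, and we call them *equivalent*.

A *dichotomy* labels the points of a finite set by $+$ and $-$. A net *implements* it if it has these strict signs, and a set is *shattered* if all its dichotomies are implemented. The VC dimension $\overline\mu(k,\theta)$ is the supremum of the sizes of the subsets of $\mathbb R$ shattered by $(k,\theta)$-nets. The worst-case measure $\underline\mu(k,\theta)$ is the supremum of those $l$ for which every $l$-point set is shattered.

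We quote two facts, valid for every sigmoid ([7], Lemmas 5.2 and 5.4 and Proposition 7.1).

(F1) On a finite set, a step function with $m$ jumps, none at a point of the set, is a limit of $(m,\theta)$-nets. The sum of such a function and a linear function is a limit of $(m+1,\theta)$-nets.

(F2) A dichotomy whose labels change at most $2k-1$ times, read from left to right, is implemented by a $(k,\theta)$-net.

In particular,
$$2k\le\underline\mu(k,\theta)\le\overline\mu(k,\theta).$$

**Definition 2.2** A sigmoid is *exceptional* if it is equivalent to one of
$$\pi(x)=\max\{-1,\min\{x,1\}\},\qquad \int_0^x e^{-t^2}dt,\qquad \int_0^x\frac{dt}{(1+t^2)^s}\quad(s>\tfrac12).$$
These correspond to the uniform law, the normal law, and Student's law with $2s-1$ degrees of freedom. □

## 3 Statement of Results

**Theorem 1** *For any sigmoid $\theta$, the following are equivalent.*

*(a) $\overline\mu(k,\theta)=2k$ for every $k\ge1$.*

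*(b) $\overline\mu(k,\theta)=2k$ for $k=1,2,3,4$.*

*(c) $\theta$ is exceptional.*

*If $\theta$ is continuous and not exceptional, then $\overline\mu(k,\theta)>2k$ for every $k\ge4$.*

The following consequence makes no reference to nets. Null sets are ignored in it.

**Corollary 3.1** Let $\phi$ be a probability density on $\mathbb R$. Suppose that, for $k\le4$, every sum $\sum_{i=1}^k w_i\phi(v_ix-\tau_i)$ with real $v_i\neq0$ changes sign at most $2k-2$ times. Then, up to location and scale, $\phi$ is a uniform, normal or Student density.

For sigmoids of the usual shape, leaving the list raises the growth rate by a fixed amount.

**Theorem 2** *Let $\theta$ be an odd, monotone sigmoid of class $C^2$ which is not exceptional. Then, for every $k$,*
$$\overline\mu(k,\theta)\ \ge\ 10\left\lfloor\frac{2(k-1)}9\right\rfloor .$$

Section 8 adds a sufficient condition for the worst-case measure $\underline\mu$ to exceed $2k$ as well.

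## 4 Some Basic Lemmas

A net $f$ has $m$ *sign changes* if it takes strictly alternating signs at some points $x_0<\dots<x_m$. Let $Z(k,\theta)$ be the supremum of such $m$ over all $(k,\theta)$-nets.

**Lemma 4.1** We have $\overline\mu(k,\theta)=2k$ if and only if $Z(k,\theta)\le2k-1$. If $\theta$ is continuous, then $Z(k+1,\theta)\ge Z(k,\theta)+2$.

*Proof.* Shattering $2k+1$ points requires a net with $2k$ sign changes. Conversely, if $f$ alternates on $2k+1$ points, then $\pm f$ implement the two alternating dichotomies of these points, and (F2) supplies all the others.

For the second claim, let $f$ alternate at $x_0<\dots<x_m$, say with $f(x_0)<0<f(x_1)$, and take $0<2\varepsilon<\min_i|f(x_i)|$. There are $x_0<a<b<x_1$ with $f(a)=-\varepsilon$ and $f(b)=\varepsilon$. Adding a step function that drops from $2\varepsilon$ to $-2\varepsilon$ between $a$ and $b$ creates two more sign changes. Now use (F1). ∎

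We shall have to differentiate sigmoids that are not known to be smooth. Let $J$ be an open interval. A *measure* will mean a locally finite signed measure on $J$, and a locally integrable function $f$ is identified with $f\,dx$. Limits of measures are taken in the sense of distributions.

A measure $u$ has the *pattern* $(\epsilon_0,\dots,\epsilon_m)$ if there are disjoint intervals $I_0<\dots<I_m$, relatively compact in $J$, such that $u(I_i)$ has the strict sign $\epsilon_i$. If the signs alternate, $u$ has $m$ sign changes. A net with $m$ sign changes in this sense also has $m$ in the pointwise sense.

**Lemma 4.2** Having a given pattern is an open condition on measures.

*Proof.* Shrink the $I_i$ to compact intervals, and approximate their indicator functions by smooth $\psi_i\ge0$ whose compact supports are ordered in the same way. The conditions $\epsilon_i\int\psi_i\,du>0$ are open. They also imply the pattern, because $\int\psi_i\,du=\int_0^\infty u(\{\psi_i>r\})\,dr$, so that some component of some level set has measure of sign $\epsilon_i$. ∎

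Thus any bound on the sign changes of a class of nets passes to the measures in its closure.

**Lemma 4.3** If $V$ is an $n$-dimensional space of measures, there are intervals $I_1<\dots<I_n$ such that $u\mapsto(u(I_1),\dots,u(I_n))$ is an isomorphism of $V$ onto $\mathbb R^n$. In particular, every pattern of length $n$ occurs in $V$.

*Proof.* A measure that vanishes on all relatively compact intervals is zero, so finitely many functionals $u\mapsto u(I)$ span the dual of $V$. Subdivide these intervals into disjoint ones and select a basis. ∎

The next proof uses two classical facts from [2] (see Chapter V). First, suppose that every vector in an $n$-dimensional subspace of $\mathbb R^M$ has at most $n-1$ sign changes, zeros being ignored. Then the nonzero $n\times n$ minors of a basis matrix all have the same sign. Second, all minors of the matrix $(\varepsilon^{(i-j)^2})$ are positive when $0<\varepsilon<1$.

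**Lemma 4.4** Let $U$ and $V=U+\mathbb Rg$ be spaces of measures of dimensions 3 and 4, whose elements have at most 2 and 3 sign changes respectively. Then the coefficient of $g$ is nonzero, and has the same sign, in all elements of $V$ that have the pattern $(+,-,+,-)$.

*Proof.* Take two such elements. Choose disjoint intervals $K_1<\dots<K_M$ which subdivide the intervals witnessing both patterns, as well as those given by Lemma 4.3 for $V$. Evaluation on the $K_i$ embeds $V$ in $\mathbb R^M$, and each of the two elements has signs $+,-,+,-$ on some four coordinates.

Multiply by the matrix $(\varepsilon^{(i-j)^2})$, with $\varepsilon$ so small that these signs persist. Fix a basis $u_1,u_2,u_3$ of $U$. By the two facts above and the Cauchy-Binet formula, the $3\times3$ minors of $[u_1\,u_2\,u_3]$ now all have one strict sign, say positive. The $4\times4$ minors of $[u_1\,u_2\,u_3\,g]$ also have one strict sign.

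Let $f=u+cg$ be either of our elements. On its four chosen rows, expansion along the last column gives $\det[u_1\,u_2\,u_3\,f]<0$. This determinant equals $c\det[u_1\,u_2\,u_3\,g]$, which fixes the sign of $c$. ∎

## 5 Upper Bounds

Here we prove that (c) implies (a) in Theorem 1. We use the following.

**Result** ([3] and [1, Theorem 1.2], respectively). A function of either of the forms
$$\sum_{i=1}^k c_i\,e^{-(x-a_i)^2/b_i^2},\qquad \sum_{i=1}^k c_i\,[(x-a_i)^2+b_i^2]^{-s}\quad(s\ge\tfrac12),$$
with real $a_i,c_i$ and distinct $b_i>0$, has at most $2k-2$ real zeros unless it vanishes identically.

Sign changes persist under perturbation, so such sums have at most $2k-2$ of them even if some $b_i$ coincide. The same bound holds for the derivative of a $(k,\pi)$-net, which is a compactly supported step function with at most $2k$ jumps (compare [7], Lemma 8.1).

If an absolutely continuous $f$ alternates at $x_0<\dots<x_m$, then the integrals of $f'$ over the intervals $(x_{i-1},x_i]$ alternate, so $f'$ has $m-1$ sign changes. Hence $Z(k,\theta)\le2k-1$ for every exceptional $\theta$, and Lemma 4.1 gives (a).

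The same observation, applied to the distribution function of $\phi$, reduces Corollary 3.1 to Theorem 1.

## 6 Lower Bounds

We now prove that (b) implies (c). The first three processors give regularity, and the fourth gives a differential equation.

**Definition 6.1** A sigmoid $\theta$ is *regular* if it is odd and locally Lipschitz, $\theta(+\infty)=1$, and $\theta''$ is a measure which, near the origin, is a function tending to $0$ at $0$. □

### 6.1 Three Processors

**Proposition 6.2** If $Z(k,\theta)\le2k-1$ for $k=1,2,3$, then $\theta$ is equivalent to a regular sigmoid.

*Proof.* No function $\theta-c$ has two sign changes, so $\theta(y)$ lies between $\theta(x)$ and $\theta(z)$ whenever $x<y<z$. Thus $\theta$ is monotone. Normalize it to have limits $\pm1$ at $\pm\infty$, so that $d\theta$ is a finite positive measure.

For any affine function $\ell$, the measure $\ell\,d\theta-dx$ is the limit, as $h\to0$, of the $(2,\theta)$-nets
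$$h^{-1}[\theta(x+h\ell(x))-\theta(x)]-1 .$$
It is negative on $[L,2L]$ and on $[-2L,-L]$ for large $L$. Since it has at most three sign changes,
$$\ell\,d\theta-dx\ \text{ never has the pattern }(+,-,+).\tag{1}$$

Let $\phi(x)\in[0,\infty]$ be the symmetric derivative of $d\theta$, on the set $\Omega$ where it exists. Then $\Omega$ has full Lebesgue measure, $\phi$ is the density of the absolutely continuous part of $d\theta$, and the singular part is carried by $\{\phi=\infty\}$ ([5], Chapter 7).

The function $q=1/\phi$ is convex on $\Omega$. Otherwise there would be points $x<y<z$ of $\Omega$ and an affine $\ell$ with $\ell(x)>q(x)$, $\ell(y)<q(y)$ and $\ell(z)>q(z)$. Small intervals centered at these points would contradict (1).

By (S2), $0<q(x_0)<\infty$ for some $x_0$. If $q(z)=0$, convexity gives $\phi(y)\ge c/|y-z|$, with $c>0$, for almost all $y$ between $x_0$ and $z$. This is impossible, because $\phi$ is integrable. So $\phi$ is never infinite, and $\theta$ is absolutely continuous.

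Translate so that $\theta(0)=0$. The even net $e(x)=\theta(x)+\theta(-x)$ vanishes at $0$ and at $\pm\infty$. If $e(x_1)\ne0$, then $e-e(x_1)/2$ has four sign changes. Hence $\theta$ is odd.

Up to null sets, then, $\phi$ vanishes outside an interval $(-R,R)$, where $0<R\le\infty$, and on this interval $q$ is finite, convex and even. Integrability again gives $q(0)>0$. So $\phi$ is bounded, and is nonincreasing on $(0,\infty)$. It follows that $\theta$ is Lipschitz and that $\theta''$ is a measure. Near the origin $\theta''=-q'/q^2$, which has a limit $-\kappa\le0$ as $x\downarrow0$. It remains to show that $\kappa=0$.

Suppose that $\kappa>0$, and put $\eta=\phi(0)$, so that $\theta(x)=\eta x-\frac\kappa2x|x|+o(x^2)$. Consider the $(3,\theta)$-net
$$f_\varepsilon(x)=2\,\theta(x+\varepsilon)-\Big(48-\frac{12\kappa\varepsilon}{\eta}\Big)\theta\Big(\frac x4\Big)+50\,\theta\Big(\frac{x-\varepsilon}5\Big)+8\eta\varepsilon .$$
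At $x=\varepsilon\xi$ the terms of first order in $\varepsilon$ cancel, and $\varepsilon^{-2}f_\varepsilon(\varepsilon\xi)\to\frac\kappa2Q(\xi)$ as $\varepsilon\downarrow0$, where
$$Q(\xi)=6\xi-2(\xi+1)|\xi+1|+3\xi|\xi|-2(\xi-1)|\xi-1| .$$
This function is odd, with $Q(\frac13)=-\frac13$, $Q(1)=1$ and $Q(6)=-4$. Moreover $f_\varepsilon(\pm\infty)=\pm4+O(\varepsilon)$. For small $\varepsilon$ the net therefore has seven sign changes, a contradiction. ∎

### 6.2 Four Processors

From here on we need only the odd $(4,\theta)$-nets
$$w\,[\theta(x+h)+\theta(x-h)]+w_1\theta(v_1x)+w_2\theta(v_2x),\qquad v_1,v_2>0.\tag{2}$$

**Proposition 6.3** If $\theta$ is regular and not exceptional, then some net (2) has four sign changes on $(0,\infty)$, and hence nine on $\mathbb R$.

Throughout this subsection $\theta$ is regular, and all distributions are restricted to $(0,\infty)$. Write
$$Eu(x)=xu'(x),\qquad T_tu(x)=u(e^tx).$$
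These operators commute, and $\frac{d}{dt}T_t=ET_t$.

Fix a smooth $\psi\ge0$ with integral 1 and compact support in $(0,\infty)$, and let $\psi_L(x)=\psi(x/L)/L$. Moving the derivatives onto $\psi$ and using $\theta(+\infty)=1$, we find that, as $L\to\infty$,
$$\langle T_t\theta,\psi_L\rangle\to1,\qquad \langle E^j\theta,\psi_L\rangle\to0\ \ (j\ge1),\qquad\langle\theta'',\psi_L\rangle\to0.\tag{3}$$

**Lemma 6.4** The distributions $E^jT_t\theta$, for $j\ge0$ and $t\in\mathbb R$, are linearly independent.

*Proof.* With $\vartheta(y)=\theta(e^y)$, a relation takes the form of a finite sum $\sum_t p_t(d/dy)\,\vartheta(y+t)=0$, where the $p_t$ are polynomials. The function $\vartheta$ is bounded, and is $O(e^y)$ at $-\infty$. So $e^{-y/2}\vartheta(y)$ is integrable, and its Fourier transform is nonzero on some interval. Multiplying the relation by $e^{-y/2}$ and transforming, we see that the entire function $\sum_tp_t(z)e^{tz}$ vanishes on a segment of the line $\operatorname{Re}z=\frac12$. Hence every $p_t$ is zero. ∎

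To prove the Proposition, we assume for the rest of the argument that

(A) no net (2) has four sign changes on $(0,\infty)$,

and deduce that $\theta$ is exceptional.

Let $\mathcal O_4$ be the closure of the nets (2), and $\mathcal O_3$ the closure of those with $w_2=0$. A net of the latter kind has at most two sign changes on $(0,\infty)$. Indeed, it tends to $0$ at the origin, so adding $\pm\varepsilon\theta(v_2x)$, with $\varepsilon$ small and then $v_2$ large, creates one more sign change on the left. By Lemma 4.2, measures in $\mathcal O_3$ and $\mathcal O_4$ have at most 2 and 3 sign changes respectively.

Consider the three-processor nets
$$P_h(a,b)=h^{-2}\big[\theta(x+h)+\theta(x-h)-(2-ah^2)\,T_{-bh^2/2}\,\theta\big].$$
Against each test function, and uniformly for bounded $a$ and $b$, Taylor's formula gives
$$P_h(a,b)=\theta''+a\theta+bE\theta+h^2G(a,b)+O(h^4),\tag{4}$$
where
$$G(a,b)=\tfrac1{12}\theta''''-\tfrac14b^2E^2\theta-\tfrac12ab\,E\theta .$$
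Taking limits and scalar multiples shows that the space of measures
$$U=\operatorname{span}\{\theta,\ E\theta,\ \theta''\}$$
lies in $\mathcal O_3$. Next define
$$g_t=t^{-2}(T_t\theta-\theta-tE\theta)\quad(t\ne0),\qquad g_0=\tfrac12E^2\theta .$$
These measures depend continuously on $t\in\mathbb R$. For $t\ne0$ the space $U+\mathbb Rg_t=U+\mathbb RT_t\theta$ lies in $\mathcal O_4$, and by continuity so does $U+\mathbb Rg_0$.

**Lemma 6.5** If $\dim U=3$, then $g_t\in U$ for some $t$.

*Proof.* Suppose not. Let $\mathcal T_\pm$ be the set of those $t$ for which some element of $U\pm g_t$ has the pattern $(+,-,+,-)$. By Lemmas 4.2, 4.3 and 4.4, these two sets are open, cover $\mathbb R$, and are disjoint. We obtain a contradiction by showing that both are nonempty.

Choose $u\in U$ with the pattern $(+,-,+)$ on intervals $I_1<I_2<I_3$. Note that, for $t\ne0$, $T_t\theta$ is a positive multiple of $g_t$ modulo $U$.

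*A wide processor adds a sign change on the right.* By (3), $\langle u,\psi_L\rangle$ has a finite limit. Fix a positive $C$ greater than this limit. Since $\theta(0)=0$, for $t$ sufficiently negative $u-CT_t\theta$ still has the signs $+,-,+$ on $I_1,I_2,I_3$. By (3), it is negative against $\psi_L$ for large $L$. Thus $t\in\mathcal T_-$.

*A narrow processor adds one on the left.* Since $\theta$ is bounded, there is an $\varepsilon>0$ such that $-u+\varepsilon T_t\theta$ has the signs $-,+,-$ on $I_1,I_2,I_3$ for every $t$. By regularity, near the origin $u$ is a function tending to $0$. Pick an interval $I_0<I_1$ of positive length, compact in $(0,\infty)$, on which $|u|<\varepsilon/2$. For large $t$ we have $T_t\theta>\frac12$ on $I_0$. Thus $t\in\mathcal T_+$. ∎

The value of $t$ just found must be zero, because an exact cancellation at any other value would make $\mathcal O_4$ too large.

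**Lemma 6.6** If $t\ne0$, then $g_t\notin U$.

*Proof.* Otherwise $T_t\theta\in U$. By Lemma 6.4 this relation involves $\theta''$, so it can be written as
$$\theta''+a\theta+bE\theta=c\,T_t\theta,\qquad c\ne0.\tag{5}$$
For arbitrary real $\alpha_1,\dots,\alpha_4$, the functions
$$h^{-2}\big[P_h(a+\alpha_1h^2,\ b+\alpha_2h^2)-(c-\alpha_3h^2)\,T_{t-\alpha_4h^2}\,\theta\big]$$
are nets of the form (2). By (4) and (5), they converge as $h\to0$ to
$$G(a,b)+\alpha_1\theta+\alpha_2E\theta+\alpha_3T_t\theta+c\,\alpha_4ET_t\theta .$$
So $\mathcal O_4$ contains the span of $G(a,b)$, $\theta$, $E\theta$, $T_t\theta$ and $ET_t\theta$.

Differentiating (5) twice, and then substituting (5) for $\theta''$, gives
$$\theta''''=(ce^{2t}T_t-a-2b-bE)(cT_t-a-bE)\,\theta .$$
Hence $G(a,b)$ is a measure, and its expansion in the family of Lemma 6.4 contains $T_{2t}\theta$ with the nonzero coefficient $c^2e^{2t}/12$. The span above is therefore five-dimensional. By Lemma 4.3 it contains a measure with four sign changes, which is impossible in $\mathcal O_4$. ∎

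*Proof of Proposition 6.3.* By the last two lemmas, either $\dim U<3$ or $E^2\theta\in U$. In both cases Lemma 6.4 allows us to solve for $\theta''$:
$$\theta''=A\,E^2\theta+B\,E\theta+C\,\theta .$$
By (3), $C=0$. With $\phi=\theta'$, the equation becomes
$$(1-Ax^2)\,\phi'=(A+B)\,x\,\phi\qquad\text{on }(0,\infty).\tag{6}$$
Its distributional solutions are classical wherever $1-Ax^2\neq0$. Rescaling $x$, which does not affect (A), we may assume that $A\in\{0,-1,1\}$.

If $A=0$, then $\phi$ is a multiple of $e^{Bx^2/2}$, and (S1) forces $B<0$. If $A=-1$, then $\phi$ is a multiple of some $(1+x^2)^{-s}$, and (S1) forces $s>\frac12$. In both cases $\theta$ is exceptional.

If $A=1$, there is an exponent $\beta$ such that $\phi$ is a multiple of $|1-x^2|^\beta$ on each of $(0,1)$ and $(1,\infty)$. Since $\phi$ is locally bounded and not identically zero, $\beta\ge0$. By (S1), $\phi$ then vanishes on $(1,\infty)$. For $\beta=0$ we obtain $\pi$. We finish by showing that $\beta>0$ contradicts (A).

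Let $X$ be a random variable with density proportional to $(1-x^2)^\beta$ on $(-1,1)$. Its moments $m_j=\mathbb E X^{2j}$ satisfy $m_{j-1}/m_j=(2j+2\beta+1)/(2j-1)$. Therefore
$$M_j:=\frac{\mathbb E(X+h)^{2j}}{m_j}=1+j(2j+2\beta+1)\,h^2+O(h^4).$$
Let $N_j$ be the $j$th forward difference of this sequence at $0$. Then
$$(N_0,\ N_1/h,\ N_2/h^2,\ N_3/h^3)\to(1,0,4,0)\qquad\text{as }h\downarrow0 .$$
The limits are the moments of two masses $\frac12$ placed at $\mp2$. By the inverse function theorem, for small $h>0$ there are $p_1,p_2$ near $\frac12$ and $z_1,z_2$ near $-2,2$ such that $p_1z_1^j+p_2z_2^j=N_j/h^j$ for $j\le3$. With $y_i=\sqrt{1+hz_i}$, this says that
$$p_1y_1^{2j}+p_2y_2^{2j}=M_j,\qquad j=0,1,2,3 .$$
Consequently the net
$$f(x)=\tfrac12[\theta(x+h)+\theta(x-h)]-p_1\theta(x/y_1)-p_2\theta(x/y_2)$$
has compact support, and $f'$ is orthogonal to $x^2,x^4,x^6$. Integrating by parts, $f$ is orthogonal on $(0,\infty)$ to $x,x^3,x^5$.

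This net is not identically zero. For $x>1$, only $\phi(x-h)$ and $\phi(x/y_2)$ contribute to $f'$. For them to cancel, their supports must end together, so that $y_2=1+h$. But then their ratio on $(1,1+h)$ is a multiple of $[(x+1-h)/(x+1+h)]^\beta$, which is not constant.

It follows that $f$ has at least three sign changes on $(0,\infty)$, since otherwise some nonzero odd polynomial of degree at most five would have a nonnegative product with $f$. A small change in $p_1$, of the appropriate sign, creates a fourth to the right of the support. This contradicts (A). ∎

*Proof of Theorem 1.* Section 5 shows that (c) implies (a), and (a) trivially implies (b). Assume (b). By Lemma 4.1, $Z(k,\theta)\le2k-1$ for $k\le4$. By Proposition 6.2 we may take $\theta$ to be regular, and Proposition 6.3 then shows that it is exceptional.

Finally, if $\theta$ is not exceptional, then $Z(k,\theta)\ge2k$ for some $k\le4$. When $\theta$ is continuous, Lemma 4.1 extends this inequality to all larger $k$. ∎

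## 7 Nets with Many Processors

We prove Theorem 2 by inserting copies of the net of Proposition 6.3 into the sawtooth construction of [7]. Each copy does with four processors what the sawtooth does with five.

After normalization, $\theta$ is regular. Take a net $g$ of the form (2) with nine sign changes. By perturbing $w_1$ and multiplying by a constant, we may assume that $g(-\infty)=1$ and $g(+\infty)=-1$. There are then points $\xi_1<\dots<\xi_{10}$ at which $g$ has the signs $+,-,\dots,+,-$. Fix $n\ge1$. For small $\delta>0$, let $S$ be the union of the *blocks*
$$B_i=\{3^i+\delta\xi_j:\ 1\le j\le10\},\qquad i=1,\dots,n .$$
It suffices to shatter $S$ with at most $9n/2+1$ processors.

Put $g_i(x)=g((x-3^i)/\delta)-1$. As $\delta\to0$, this function tends to $0$ on the blocks before $B_i$ and to $-2$ on those after it. Its oscillation on another block $B_{i'}$ is at most the variation of $g$ over $[cL+\xi_1,\,cL+\xi_{10}]$, where $L=1/\delta$ and $c=3^{i'}-3^i$. Since $g$ has bounded variation, the sum of these bounds over all $i\ne i'$ is an integrable function of $L$. It is therefore $o(1/L)$ along some sequence $L\to\infty$. We let $\delta\to0$ along this sequence, so that all these oscillations are $o(\delta)$.

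Consider any dichotomy of $S$. For counting purposes, append one extra labeled point on the right. Among the $10n$ consecutive pairs, let $d$ be the number of *descents* $(+,-)$ and $d'$ the number of *ascents* $(-,+)$. Call a block *full* if its ten labels, together with the next one, alternate. Let $p$ and $p'$ count the full blocks that begin with $+$ and with $-$. Then
$$d+d'\le9n+p+p' .$$
Reversing all labels if necessary, we may assume that $d-p\le9n/2$.

*Mark* the $p$ full blocks that begin with $+$. Each contains five descents. Cut the line at each of the other $d-5p$ descents. We shall implement the dichotomy by
$$f(x)=x+\sum_{i\text{ marked}}A_i\,g_i(x)+H(x),$$
where $H$ is constant on each piece between cuts and the $A_i$ do not depend on $\delta$. By (F1), this takes $1+4p+(d-5p)\le9n/2+1$ processors.

Fix one piece. Its labels start with a run of minus signs, possibly empty, and all its later points outside marked blocks are labeled $+$. On the points that precede its first marked block, $f$ increases from each point to the next by at least a fixed positive multiple of $\delta$, by the oscillation estimate.

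If the initial run is nonempty and ends in $B_i$, choose $H$ so that $f=-\delta^2$ at its last point, and put $z=3^i$. If it is empty, put $z=0$ and choose $H$ to cancel the limiting contributions of the earlier marked blocks. In either case, before the first marked block $f$ has the required signs and equals $x-z+o(1)$.

Now treat the marked blocks of the piece in order. On reaching $B_i$ we have $0\le z<3^i$. Set $A_i=3^i-z>0$. Then
$$f(3^i+\delta\xi_j)=A_i\,g(\xi_j)+o(1),$$
so the signs on $B_i$ are correct. After this block, and until the next marked one, $f=x-z'+o(1)$, where
$$z'=z+2A_i\le2\cdot3^i<3^{i+1}.$$
Thus $f$ is positive at those points, as required, and we continue with $z'$ in place of $z$.

There are only finitely many dichotomies, so a single small $\delta$ serves for all of them. This proves Theorem 2. ∎

## 8 Interpolation

The sets shattered so far were specially chosen. If the oscillation of Section 6.2 can be concentrated at the origin, it becomes available on every set.

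Let $\theta$ be an odd sigmoid, analytic near $0$, such that $d_j=\theta^{(2j+1)}(0)$ is nonzero for $0\le j\le4$. Put
$$\rho_j=d_{j+1}/d_j,\qquad\Delta_j=\rho_{j+2}-2\rho_{j+1}+\rho_j .$$

**Proposition 8.1** Suppose that $\Delta_0\Delta_1>0$, $\Delta_0\ne\Delta_1$, and $\Delta_0\Delta_2\ne\Delta_1^2$. Then every polynomial of degree at most nine is a locally uniform limit of $(4,\theta)$-nets. Hence four processors approximately interpolate arbitrary values at any ten points, and $\underline\mu(k,\theta)\ge2k+2$ for all $k\ge4$.

*Proof.* Let $v=\sqrt{\Delta_1/\Delta_0}\ne1$. Taking second differences shows that there are $a,b$ and $c\ne0$ such that $\rho_j=a+b(2j+1)+cv^{2j+1}$ holds for $j=0,\dots,3$ and fails for $j=4$. This means that
$$F(x):=\theta''(x)-a\theta(x)-bx\theta'(x)-c\,\theta(vx)=Cx^9+O(x^{11}),\qquad C\ne0 .$$
For $p\in\mathbb R^9$ near $0$, let $F_p$ be obtained by replacing $x$ with $x+p_9$ in
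$$(1+p_1x)^2\theta''(x)+\big(p_2+(p_3-b)x\big)\theta'(x)+(p_4-a)\theta(x)+p_5+(p_6-c)\,\theta\big((v+p_7)x+p_8\big).$$
Near the origin, $F_p$ is a uniform limit of $(4,\theta)$-nets. Indeed, for affine $\ell_1$ and $\ell_2$,
$$h^{-2}\big[\theta(x+h\ell_1)+\theta(x-h\ell_1)-(2-\alpha h^2)\,\theta(x-h^2\ell_2/2)\big]\to\ell_1^2\theta''+\ell_2\theta'+\alpha\theta .$$

Up to nonzero factors, the derivatives of $F_p$ with respect to $p$ at $0$ are the odd functions $\theta$, $x\theta'$, $\theta(vx)$, $x\theta'(vx)$ and the even functions $\theta'$, $x\theta''$, $\theta'(vx)$, $1$, $F'$. The first four control the coefficients of $x,x^3,x^5,x^7$, because the sequences $1,j,v^{2j},jv^{2j}$ are independent on $j=0,\dots,3$. The next three control those of $x^2,x^4,x^6$, because $1,j,v^{2j}$ are independent on $j=1,2,3$. The last two adjust the constant term and the coefficient of $x^8$ without affecting the other coefficients of degree at most eight.

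So $p$ is mapped locally diffeomorphically onto the Taylor coefficients of $F_p$ of degrees $0,\dots,8$. Given $c_0,\dots,c_8$, choose $p(\varepsilon)\to0$ so that these coefficients are $c_i\varepsilon^{9-i}$. Then
$$\varepsilon^{-9}F_{p(\varepsilon)}(\varepsilon x)\to Cx^9+\sum_{i\le8}c_ix^i$$
locally uniformly. Scalar multiples and limits give all polynomials of degree at most nine.

Now take a dichotomy of $2k+2$ points. If it has at most nine label changes, such a polynomial implements it. Otherwise, take a polynomial with one root in each of the first nine gaps where the label changes. Up to an overall sign, it is positive and increasing beyond its last root. At most $2k-8$ changes remain, beginning with a descent, so there are at most $k-4$ further descents. One step at each of them, supplied by (F1), completes the net. ∎

For $\theta=\tanh$, which is equivalent to the standard sigmoid, the numbers $d_0,\dots,d_5$ are $1,-2,16,-272,7936,-353792$. This gives
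$$\Delta_0=-3,\qquad\Delta_1=-\tfrac{54}{17},\qquad\Delta_2=-\tfrac{1701}{527},$$
and the Proposition applies. Thus four hyperbolic tangents shatter every set of ten points on the line, whereas four arctangents shatter no set of nine.

## 9 Conclusions and Remarks

Among all sigmoids, the least possible VC dimension on the line, $2k$ for every $k$, belongs exactly to the uniform, normal and Student distribution functions. For continuous sigmoids, the single equality $\overline\mu(4,\theta)=8$ characterizes them. Among odd monotone sigmoids of class $C^2$ there is also a gap:
$$\liminf_{k\to\infty}\frac{\overline\mu(k,\theta)}k\ \in\ \{2\}\cup[\tfrac{20}9,\infty].$$

Several questions are left open. We have no reason to believe that $20/9$ is optimal, and we do not know whether there is a gap for sigmoids without symmetry. Corollary 3.1 allows reflections of $\phi$, and the list may be longer if all the $v_i$ are required to be positive. Finally, the exceptional sigmoids also minimize the worst-case measure $\underline\mu$, but Proposition 8.1 is only a partial converse. We have not determined whether they are the only sigmoids with $\underline\mu(k,\theta)=2k$ for all $k$.

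## References

[1] Binyamini, G., A. Kiro, A. Logunov, D. Novikov, and D. Zakharov, "Estimating the number of real zeros of linear combinations of radicals of polynomials," arXiv:2609.02871, 2026.

[2] Gantmacher, F.R., and M.G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition, AMS Chelsea, Providence, 2002.

[3] Kalai, A.T., A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," *Proc. 42nd ACM Symposium on Theory of Computing*, 2010, pp. 553-562.

[4] Pinkus, A., "Approximation theory of the MLP model in neural networks," *Acta Numerica* **8**(1999): 143-195.

[5] Rudin, W., *Real and Complex Analysis*, third edition, McGraw-Hill, New York, 1987.

[6] Schoenberg, I.J., "On Pólya frequency functions. I. The totally positive functions and their Laplace transforms," *J. Analyse Math.* **1**(1951): 331-374.

[7] Sontag, E.D., "Feedforward nets for interpolation and classification," *J. Comp. Syst. Sci.* **45**(1992): 20-48.

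[8] Yuille, A.L., and T.A. Poggio, "Scaling theorems for zero crossings," *IEEE Trans. Pattern Analysis and Machine Intelligence* **8**(1986): 15-25.
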